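# Semiparametric Binary Regression with a Monotone Component Known on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the logistic model with log odds $\beta^TX+\psi(Z)$, where $\psi$ is nondecreasing and its true values are known on an equally spaced grid with $k=k_n$ cells. We ask how large $k$ must be before this knowledge affects inference on $\beta$. We assume bounded covariates with a density that is Lipschitz in $Z$, a true $\psi$ with a positive continuous derivative, and an efficient information for $\beta$ that is nonsingular and differs from the ordinary information. There are three thresholds. For $k=O(n^{1/6})$ the constrained maximum likelihood estimator has the usual semiparametric limit. For $n^{1/6}\ll k\ll n^{1/2}$ it fails to be $\sqrt n$-consistent for Baire-generic $\psi$, although every constraint is true. If $\psi'$ is Hölder of order above $1/2$, the estimator is asymptotically normal, and its variance passes from the semiparametric to the parametric bound at $k\asymp n^{1/3}$. There the variance is a sandwich built from Brownian motion with parabolic drift, and the likelihood ratio statistic is not asymptotically $\chi^2$. This gain is a form of superefficiency: the power envelope of tests valid for all monotone functions with the given values, which we compute exactly, changes only at $k\asymp n^{1/2}$.

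**Keywords:** constrained maximum likelihood, efficient information, isotonic regression, likelihood ratio statistic, superefficiency.

## 1 INTRODUCTION

Let $\Delta$ be a binary response, $X$ a $d$-dimensional covariate, and $Z$ a real covariate whose effect is known to be monotone. The semiparametric logistic model for such data is
$$P(\Delta=1\mid X,Z)=\sigma(\beta^TX+\psi(Z)),\qquad \sigma(s)=\frac{e^s}{1+e^s},\quad \psi\text{ nondecreasing}.\tag{1.1}$$
Banerjee, Mukherjee and Mishra (2009), henceforth BMM, build confidence sets for $\psi(z_0)$ in this model from a likelihood ratio statistic with the limit law of Banerjee and Wellner (2001). Their argument needs an auxiliary fact. Forcing $\psi$ to take its true value at $z_0$ changes neither the maximum likelihood estimator (MLE) of $\beta$ nor its likelihood ratio statistic, to first order. At the end of the proof of their Theorem 3.1 they remark that the same holds for finitely many true constraints. They also note that when $\psi$ is known everywhere, the ordinary information $I_0$ replaces the efficient information $\tilde I_0$.

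This paper asks what lies between these extremes: *how many values of $\psi$ must be known before they matter for $\beta$?* The question arises when a baseline risk is tabulated from an external source. It also arises under the null hypothesis whenever many values of $\psi$ are tested together.

We take $\psi$ to be known at $0,1/k,\dots,1$. Under the conditions of Section 3, and when $\tilde I_0\ne I_0$, the answer has three parts.

First, true constraints can do harm. Under BMM's smoothness assumption, one continuous and positive derivative, $O(n^{1/6})$ constraints are harmless. For $n^{1/6}\ll k\ll n^{1/2}$ the error of the constrained MLE is $o_p(\min(kn^{-2/3},1/k))$, and for generic $\psi$ no smaller order is valid. At $k\asymp n^{1/3}$ the estimator of $\beta$ can thus be almost as slow as the isotonic estimator of $\psi$.

Second, with a little more smoothness the MLE starts to benefit at $k\asymp n^{1/3}$. It has the parametric variance $I_0^{-1}$ as soon as $k\gg n^{1/3}$. The likelihood ratio statistic is asymptotically $\chi^2_d$ on both sides of this threshold, but not at it.

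Third, the constraints carry no first-order information about $\beta$ until $k\asymp n^{1/2}$. Between the last two thresholds the MLE behaves as though it had information that the model does not contain.

The exponents have a simple origin. On a sparse grid, each constraint adds to the profile score two terms of order $n^{1/3}$ and opposite sign. Their means cancel only up to $o(n^{1/3})$, so the accumulated bias can reach $\sqrt n$ once $k\gg n^{1/6}$. Their variances add up to order $n$ when $k\asymp n^{1/3}$. Finally, the gaps between the known values obstruct perturbations of size $n^{-1/2}$ only when $k$ is at least of order $n^{1/2}$.

Efficiency and $\chi^2$ limits without such constraints go back, in related models, to Huang (1996, 2002) and Murphy and van der Vaart (1997). Tang, Banerjee and Kosorok (2012) find a transition at $n^{1/3}$ grid points in current status data. There the grid carries the observation times, and the target is the monotone function itself. Banerjee, Durot and Sen (2019) find superefficiency when isotonic estimators are averaged over subsamples. They also bound the bias of isotonic regression, as do Dai, Song, Barber and Raskutti (2020). I know of no earlier treatment of the present question.

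The proofs use the standard switching relation of isotonic regression, and strong approximation in the manner of Durot (2007). The power envelope comes from the closest-pair argument for convex models; see Donoho (1994) and Armstrong and Kolesár (2018).

Section 2 characterizes the constrained MLE. Section 3 gives the assumptions and the asymptotic results. Proofs are in the Appendix (Section 4).

## 2 THE CONSTRAINED MLE AND LIKELIHOOD RATIO

We observe i.i.d. triples $(\Delta_i,X_i,Z_i)$, $i\le n$, from (1.1), with true parameter $(\beta_0,\psi_0)$ and $Z\in[0,1]$. For $k=k_n\ge1$ put $z_j=j/k$, $\theta_j=\psi_0(z_j)$ and $\mathcal I_j=(z_{j-1},z_j)$. Almost surely the $Z_i$ are distinct and avoid the grid. The constrained parameter set is
$$\Psi_n=\{\psi\text{ nondecreasing on }[0,1]:\ \psi(z_j)=\theta_j,\ j=0,\dots,k\}.$$
Let $l_n(\beta,\psi)$ be the log-likelihood and $pl_n(\beta)=\max_{\psi\in\Psi_n}l_n(\beta,\psi)$. We study a maximizer $\tilde\beta_n$ of $pl_n$ over $\mathbb R^d$, which exists with probability tending to one, and the statistic
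$$\mathrm{lrs}_n=2\{\sup_\beta pl_n(\beta)-pl_n(\beta_0)\}.$$

For fixed $\beta$, the vector $(\psi(Z_i))_{i\le n}$ ranges over a compact convex set on which $l_n$ is strictly concave. Write $\hat u_i(\beta)$ for the maximizing values, and $\hat\epsilon_i(\beta)=\Delta_i-\sigma(\beta^TX_i+\hat u_i(\beta))$ for the residuals. The function $pl_n$ is concave, and by the envelope theorem it is differentiable with gradient
$$S_n(\beta)=\sum_{i=1}^nX_i\hat\epsilon_i(\beta).$$

**Characterizing the residual sums:** The maximization splits over the cells. Without constraints, the residuals of an isotonic fit sum to zero. With constraints, the cell totals $R_j(\beta)=\sum_{Z_i\in\mathcal I_j}\hat\epsilon_i(\beta)$ need not vanish, and they account for all the phenomena above. Define
$$M_j^-(\beta)=\max_{0\le s\le1/k}\ \sum_{z_{j-1}<Z_i\le z_{j-1}+s}\{\sigma(\beta^TX_i+\theta_{j-1})-\Delta_i\},$$
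$$M_j^+(\beta)=\max_{0\le s\le1/k}\ \sum_{z_j-s\le Z_i<z_j}\{\Delta_i-\sigma(\beta^TX_i+\theta_j)\}.$$

**Proposition 1.** *Fix $\beta$ and $j$, and number the observations in $\mathcal I_j$ as $1,\dots,N$ in increasing order of $Z$. Put*
$$Y_\theta(r)=\sum_{i\le r}\{\Delta_i-\sigma(\beta^TX_i+\theta)\},\qquad N(\theta)=\#\{i\le N:\hat u_i(\beta)\le\theta\}.$$
*Then $N(\theta)$ minimizes $Y_\theta$ for $\theta\in[\theta_{j-1},\theta_j)$, and $N(\theta-)$ minimizes $Y_\theta$ for $\theta\in(\theta_{j-1},\theta_j]$. The residuals sum to zero on each level block whose value lies strictly between $\theta_{j-1}$ and $\theta_j$, and*
$$R_j(\beta)=M_j^+(\beta)-M_j^-(\beta).\tag{2.1}$$

## 3 ASYMPTOTIC RESULTS

The following assumptions are in force throughout.

**(A.1)** $X$ is bounded and $E\,\mathrm{Var}(X\mid Z)$ is positive definite.

**(A.2)** $(Z,X)$ has a density $f(z,x)$ with respect to $\mathrm{Leb}\times\mu$ on $[0,1]\times\mathbb R^d$, for some measure $\mu$. The map $z\mapsto f(z,\cdot)$ is Lipschitz into $L_1(\mu)$, and the marginal density of $Z$ is positive on $[0,1]$.

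**(A.3)** $\psi_0$ belongs to $\mathcal U=\{\psi\in C^1[0,1]:\min\psi'>0\}$.

Put $v(x,z)=\sigma'(\beta_0^Tx+\psi_0(z))$ and
$$C(z)=\int v(x,z)f(z,x)\,d\mu(x),\qquad h(z)=\frac1{C(z)}\int x\,v(x,z)f(z,x)\,d\mu(x).$$
Both functions are Lipschitz, and $C$ is positive. With $\bar X=X-h(Z)$ we have $E[v\bar X\mid Z]=0$. The efficient and ordinary information matrices are
$$\tilde I_0=E[v\bar X\bar X^T]>0,\qquad I_0=E[vXX^T]=\tilde I_0+\int_0^1hh^TC\,dz.$$
Thus $\tilde I_0\neq I_0$ exactly when $h\not\equiv0$. This holds, for example, whenever a coordinate of $X$ is nonnegative.

Let $\omega$ be the modulus of continuity of $\psi_0'$, and set
$$\ell_n=\min(1/k,\,n^{-1/3}),\qquad r_n=k\ell_n^2=\min(kn^{-2/3},\,1/k).$$

We next introduce the limit functionals. Let $W$ be standard Brownian motion on $[0,1]$ and let $0\le\lambda<\infty$. Let $\tau_-$ and $\tau_+$ be the almost surely unique minimizers of $W(u)+\lambda u^2$ and $W(u)+\lambda(1-u)^2$. Define
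$$\mathcal R_\lambda=W(1)+\min_u\{W(u)+\lambda u^2\}-\min_u\{W(u)+\lambda(1-u)^2\},$$
$$p(\lambda)=E(\tau_-+1-\tau_+),\qquad q(\lambda)=\mathrm{Var}\,\mathcal R_\lambda .$$
Then $p(0)=q(0)=1$, and we set $p(\infty)=q(\infty)=0$. One may read $p(\lambda)$ as the expected fraction of a cell on which the fit equals one of the two known values.

**Lemma 3.1.** *For $0<\lambda<\infty$ we have $0<p(\lambda)^2<q(\lambda)<p(\lambda)<1$.*

For $\kappa\in[0,\infty]$ put $\lambda(z)=\psi_0'(z)\sqrt{C(z)}/(2\kappa^{3/2})$ and
$$A=\tilde I_0+\int_0^1p(\lambda(z))\,hh^TC\,dz,\qquad B=\tilde I_0+\int_0^1q(\lambda(z))\,hh^TC\,dz.$$

**Theorem 3.1.** *Suppose that $k/n^{1/3}\to\kappa\in[0,\infty]$ and*
$$\sqrt n\,r_n\,\omega(\ell_n)\to0.\tag{3.1}$$
*Then*
$$\sqrt n(\tilde\beta_n-\beta_0)\to_dN(0,A^{-1}BA^{-1}),\qquad \mathrm{lrs}_n\to_d\sum_{a=1}^dw_a\chi^2_{1,a},$$
*where the $w_a$ are the eigenvalues of $A^{-1}B$ and the $\chi^2_{1,a}$ are independent $\chi_1^2$ variables. Moreover:*

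*(a) $A=B=\tilde I_0$ if $\kappa=0$, and $A=B=I_0$ if $\kappa=\infty$. In both cases $\mathrm{lrs}_n\to_d\chi^2_d$.*

*(b) If $0<\kappa<\infty$ and $h\not\equiv0$, the $w_a$ lie in $(0,1]$ and are not all equal to $1$. Also $I_0^{-1}\le A^{-1}BA^{-1}\le\tilde I_0^{-1}$, with strict inequalities if $I_0-\tilde I_0$ is positive definite.*

**Remarks:** Condition (3.1) holds for every $\psi_0\in\mathcal U$ if $k=O(n^{1/6})$ or $\sqrt n=O(k)$. It holds for every sequence $k_n$ if $\omega(s)=o(\sqrt s)$, because $k\ell_n\le1$ and $n\ell_n^3\le1$. In particular, the estimator that keeps only the two end values ($k=1$) is always asymptotically $N(0,\tilde I_0^{-1})$.

The next theorem describes what can happen without (3.1). Let $\mathcal U_*$ be the set of $\psi_0\in\mathcal U$ for which $h\not\equiv0$, with $\beta_0$ and $f$ held fixed. It is an open subset of $C^1[0,1]$.

**Theorem 3.2.** *(a) For every $\psi_0\in\mathcal U$ and every sequence $k_n$,*
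$$\|\tilde\beta_n-\beta_0\|=O_p\big(n^{-1/2}+r_n\,\omega(\ell_n)\big).$$

*(b) Suppose that $k/n^{1/6}\to\infty$ and $k/n^{1/2}\to0$, and let $0<a_n=o(r_n)$. For every $\psi_0$ in a dense $G_\delta$ subset of $\mathcal U_*$ there is a subsequence along which*
$$\|\tilde\beta_n-\beta_0\|/a_n\to_p\infty\qquad\text{and}\qquad\mathrm{lrs}_n\to_p\infty.$$

In (b) we may take $a_n=n^{-1/2}$. So if $\mathcal U_*$ is nonempty and $k=\lfloor n^a\rfloor$, the constrained MLE is $\sqrt n$-consistent for all $\psi_0\in\mathcal U$ if and only if $a\notin(1/6,1/2)$. Inside this range, the likelihood ratio confidence set has coverage tending to zero along a subsequence, for generic $\psi_0\in\mathcal U_*$.

**The information in the constraints:** Put $\beta_t=\beta_0+t/\sqrt n$. For $\gamma\in[0,\infty]$ define
$$\mathcal J_\gamma(t)=t^T\tilde I_0t+\int_0^1\!\!\int_0^1\Big(|t^Th(z)|-\frac{u\,\psi_0'(z)}\gamma\Big)_+^2\,du\;C(z)\,dz.$$
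Thus $\mathcal J_0(t)=t^T\tilde I_0t$ and $\mathcal J_\infty(t)=t^TI_0t$. Let $\Phi$ be the standard normal distribution function and $c_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.3.** *Suppose that $k/\sqrt n\to\gamma\in[0,\infty]$. Fix $t\ne0$ and $\alpha\in(0,1)$. If tests $\phi_n$ satisfy $\limsup_n\sup_{\psi\in\Psi_n}E_{\beta_t,\psi}\phi_n\le\alpha$, then*
$$\limsup_nE_{\beta_0,\psi_0}\phi_n\le\Phi\big(\sqrt{\mathcal J_\gamma(t)}-c_\alpha\big).$$
*For some such tests, depending on $(\beta_0,\psi_0,t)$, the power converges to the right side.*

For $k=o(\sqrt n)$ this is the usual semiparametric envelope. For $0<\gamma<\infty$ and $h\not\equiv0$, the function $\mathcal J_\gamma$ is not quadratic. It is equivalent to $t^T\tilde I_0t$ as $t\to0$, and to $t^TI_0t$ as $\|t\|\to\infty$. Restricting $\Psi_n$ to $\mathcal U$ does not change the theorem, since $\Psi_n\cap\mathcal U$ is dense in $\Psi_n$ in $L_1$.

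The variance reduction in Theorem 3.1 must therefore have a price when $k=o(\sqrt n)$.

**Corollary 3.1.** *In Theorem 3.1, suppose that $\kappa>0$ and $k=o(\sqrt n)$. For each $t$ there are $\psi_n^*\in\Psi_n$ such that $(\beta_t,\psi_n^*)$ is contiguous to $(\beta_0,\psi_0)$ and, under $(\beta_t,\psi_n^*)$,*
$$\sqrt n(\tilde\beta_n-\beta_t)\to_dN\big(-A^{-1}(A-\tilde I_0)t,\ A^{-1}BA^{-1}\big).$$
*If $h\not\equiv0$, this bias is unbounded in $t$.*

## 4 APPENDIX

**Proof of Proposition 1:** Let $F_i(u)$ be the log-likelihood of observation $i$ when $\psi(Z_i)=u$. For a feasible vector $(u_i)$,
$$\sum_iF_i(u_i)=\sum_iF_i(\theta_j)-\int_{\theta_{j-1}}^{\theta_j}Y_\theta(\#\{i:u_i\le\theta\})\,d\theta.$$
For $r<r'$, the difference $Y_\theta(r')-Y_\theta(r)$ decreases in $\theta$. So the largest minimizer of $Y_\theta$ is nondecreasing in $\theta$, and some feasible vector minimizes the integrand at all but finitely many $\theta$. Hence the optimal vector minimizes it almost everywhere. One-sided limits in $\theta$ give the first assertion.

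The residual sum on the block at level $w$ is $Y_w(N(w))-Y_w(N(w-))$. This is zero for interior $w$. For $w=\theta_{j-1}$ it is $\min Y_w=-M_j^-$, and for $w=\theta_j$ it is $Y_w(N)-\min Y_w=M_j^+$. □

**Proof of Lemma 3.1:** The difference of the two drifts is increasing, so $\tau_-\le\tau_+$. Approximating the minima by minima over finite grids shows that $\mathcal R_\lambda$ has Malliavin derivative
$$D_u\mathcal R_\lambda=1-1\{\tau_-<u\le\tau_+\}.$$
Let $s_m$ be the variance of the $m$th Wiener chaos component of $\mathcal R_\lambda$. The standard chaos identities (Nualart (2006), Chapter 1) give
$$q=\sum_{m\ge1}s_m,\qquad p=E\int_0^1(D_u\mathcal R_\lambda)^2du=\sum_{m\ge1}ms_m,\qquad s_1=\int_0^1(ED_u\mathcal R_\lambda)^2du\ge p^2.$$
It suffices to show that $s_m>0$ for some $m\ge2$. If not, $\mathcal R_\lambda-W(1)$ is Gaussian. It is bounded by $\lambda$, so it is almost surely constant. But it is a continuous functional of the path, equal to $\mp\lambda$ at the paths $u\mapsto\pm3\lambda u$, and Wiener measure has full support. This contradiction gives $p^2<q<p$, and hence $0<p<1$. □

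### 4.1 Expansion of the Profile Score

Fix $L$ with $|\psi_0|\le L$ and $1/L\le\psi_0'\le L$. Positive constants $K,c$ and $O(\cdot)$ terms depend only on $L$, $\beta_0$, $f$ and, where it appears, $t$. In particular, Lemmas 4.1 and 4.2 are uniform over such $\psi_0$. We take $n$ large and write
$$\ell=\ell_n,\qquad \rho=(\log n/n)^{1/3},\qquad v_i=v(X_i,Z_i),\qquad\epsilon_i=\Delta_i-\sigma(\beta_0^TX_i+\psi_0(Z_i)).$$
For an interval $J$ put $b(J)=\sqrt{n|J|\log n}+\log n$.

Let $\mathcal G_n$ be the event that, for all intervals $J\subset[0,1]$ and all $g\in\{1,\,v,\,vX,\,v\bar X,\,v\bar XX^T,\,v\bar X\bar X^T\}$,
$$\Big\|\sum_{Z_i\in J}g(X_i,Z_i)-nE[g\,1\{Z\in J\}]\Big\|\le Kb(J).$$
Bernstein's inequality, applied to intervals with endpoints in $n^{-1}\mathbb Z$, gives $P(\mathcal G_n)\to1$. We condition on an arbitrary sequence of designs in $\mathcal G_n$, and write $\mathsf P,\mathsf E$ for conditional probability and expectation. The limits below do not depend on the sequence chosen, so they also hold unconditionally.

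Let $\mathcal N_n$ be the event that $|\sum_{Z_i\in J}\epsilon_i|\le Kb(J)$ for all $J$. By Hoeffding's inequality, $\mathsf P(\mathcal N_n)\ge1-n^{-10}$ for a suitable $K$. Note that $b(J)=O(n\rho^2)$ when $|J|=O(\rho)$, and that $n\rho^2=o(\sqrt n)$.

**Lemma 4.1.** *On $\mathcal G_n\cap\mathcal N_n$, uniformly in $\|\beta-\beta_0\|\le\rho$,*
$$S_n(\beta)=\sum_i\bar X_i\epsilon_i-n\tilde I_0(\beta-\beta_0)+\sum_{j=1}^kh(z_j)R_j(\beta)+O(n\rho^2).\tag{4.1}$$
*On this event, if $\|S_n(\beta_0)\|=o(n\rho)$, then $\tilde\beta_n$ exists and*
$$\|\tilde\beta_n-\beta_0\|\le K\big(\|S_n(\beta_0)\|/n+\rho^2\big).\tag{4.2}$$
*For any data for which $\tilde\beta_n$ exists,*
$$\mathrm{lrs}_n\ge c\|S_n(\beta_0)\|^2/n,\qquad\|\tilde\beta_n-\beta_0\|\ge c\|S_n(\beta_0)\|/n.\tag{4.3}$$

**Proof:** *Step 1.* We show that
$$\max_i|\hat u_i(\beta)-\psi_0(Z_i)|\le K\rho.\tag{4.4}$$
Suppose $Z_i\in\mathcal I_j$ and $\hat u_i>\theta:=\psi_0(Z_i)+H\rho$, where $H$ is a large constant. Then $\theta<\theta_j$, so $z_j>Z_i+H\rho/L$. Let $J$ be the closed interval from the first observation in the cell with fitted value above $\theta$ to the point $Z_i+H\rho/(2L)$. By Proposition 1,
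$$\sum_{Z_m\in J}\{\Delta_m-\sigma(\beta^TX_m+\theta)\}\ge0.$$
But $|J|\ge H\rho/(2L)$, and $\psi_0\le\theta-H\rho/2$ on $J$. So the sum is at most $Kb(J)-c(H/2-K)\rho\,n|J|$. Since $b(J)\le K\rho\,n|J|$, this is negative for large $H$, a contradiction. The lower deviation is symmetric.

*Step 2.* Call a sequence $(g_i)$ *small* if its supremum norm, and its variation in the order of $Z$ over any interval of length $\rho$, are $O(\rho)$. Divide $[0,1]$ into $O(1/\rho)$ such intervals and sum by parts on each. Since $E[v\bar X\mid Z]=0$, a small sequence satisfies
$$\sum_iv_i\bar X_ig_i=O(n\rho^2).\tag{4.5}$$
By (4.4) and monotonicity, $\hat u_i(\beta)-\psi_0(Z_i)$ is small. A Taylor expansion of $\sigma$ now gives
$$\sum_i\bar X_i\hat\epsilon_i(\beta)=\sum_i\bar X_i\epsilon_i-n\tilde I_0(\beta-\beta_0)+O(n\rho^2).$$

*Step 3.* By (4.4), each level block spans an interval of length $O(\rho)$. So any run of consecutive residuals within a block has sum $O(n\rho^2)$. By Proposition 1, complete blocks at interior levels have sum zero, so the same bound holds for any run within a cell. As $h$ is Lipschitz, summation by parts gives
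$$\sum_{Z_i\in\mathcal I_j}\{h(Z_i)-h(z_j)\}\hat\epsilon_i(\beta)=O(n\rho^2/k).$$
Summing over $j$ and adding Step 2 proves (4.1).

*Step 4.* Put $\delta=\beta-\beta_0$ and $g_i=\hat u_i(\beta)-\hat u_i(\beta_0)$. Optimality of the two fits gives $\sum g_i\hat\epsilon_i(\beta)\ge0\ge\sum g_i\hat\epsilon_i(\beta_0)$. Hence
$$\delta^T\{S_n(\beta)-S_n(\beta_0)\}\le\sum_i(\delta^TX_i+g_i)\{\hat\epsilon_i(\beta)-\hat\epsilon_i(\beta_0)\}\le-c\sum_iv_i(\delta^TX_i+g_i)^2.$$
The sequence $g_i+\delta^Th(Z_i)$ is small. Expanding the square around $\delta^T\bar X_i$ and using (4.5), we find that the right side is at most $-cn\|\delta\|^2+K\|\delta\|n\rho^2$. Concavity of $pl_n$ yields (4.2).

Finally, for every $\beta$, keeping the fit $\hat u(\beta_0)$ gives
$$pl_n(\beta)\ge pl_n(\beta_0)+\delta^TS_n(\beta_0)-Kn\|\delta\|^2.$$
Maximizing over $\delta$ proves the first part of (4.3). The second follows because concavity gives $\mathrm{lrs}_n\le2\|S_n(\beta_0)\|\,\|\tilde\beta_n-\beta_0\|$. □

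For very fine grids we use a simpler expansion. We always have $|\hat u_i-\psi_0(Z_i)|\le L/k$. So if $k>n^{0.6}$, then uniformly in $\beta$,
$$S_n(\beta)=\sum_iX_i\{\Delta_i-\sigma(\beta^TX_i+\psi_0(Z_i))\}+O(n^{0.4}).\tag{4.6}$$

### 4.2 The Mean of the Residual Sums

In this subsection $R_j$ and $M_j^\pm$ are evaluated at $\beta_0$. We first describe their Gaussian analogues. For a grid point $z$, and a side on which it has a cell, put
$$U=\frac1{k\ell},\qquad\zeta=\sqrt{n\ell^3C(z)},\qquad d^\pm(u)=\ell^{-2}\int_0^{\ell u}|\psi_0(z\mp y)-\psi_0(z)|\,dy,$$
$$\mathcal M^\pm(z)=\sqrt{n\ell C(z)}\max_{0\le u\le U}\{W(u)-\zeta d^\pm(u)\},\qquad m^\pm(z)=E\mathcal M^\pm(z).$$
Here $W$ is Brownian motion on $[0,\infty)$. We have $U\ge1$, $\zeta\le K$ and $u^2/(2L)\le d^\pm(u)\le Lu^2/2$. If $U>1$, then $\zeta\ge c$.

It follows that the normalized maximum and its first location $\eta^\pm$ have bounded moments of every order. Also,
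$$P(\eta^\pm\ge\tfrac12)\ge P\big(W(1)-\max_{[0,1/2]}W>K\big)\ge c.\tag{4.7}$$
At an interior grid point, evaluating each objective at the maximizer of the other gives
$$n\ell^2C(z)\,E(d^--d^+)(\eta^-)\ \le\ m^+(z)-m^-(z)\ \le\ n\ell^2C(z)\,E(d^--d^+)(\eta^+),\tag{4.8}$$
where
$$(d^--d^+)(u)=\ell^{-2}\int_0^{\ell u}\{\psi_0(z+y)+\psi_0(z-y)-2\psi_0(z)\}\,dy.\tag{4.9}$$

**Lemma 4.2.** *Let $k\le n^{0.6}$, and put $\mathcal B_n=\sum_jh(z_j)\,\mathsf ER_j$ and $\bar\theta_j=(\theta_{j-1}+\theta_j)/2$. Then $\mathsf ER_j^4\le K(n\ell)^2$, and*
$$\mathcal B_n=\sum_{j=1}^{k-1}h(z_j)\{m^+(z_j)-m^-(z_j)\}+o(\sqrt n)\qquad\text{if }k\le n^{0.45},\tag{4.10}$$
$$\mathcal B_n=n\sum_{j=1}^kh(z_j)C(z_j)\int_{\mathcal I_j}(\psi_0-\bar\theta_j)\,dz+o(\sqrt n)\qquad\text{if }k>n^{0.45}.\tag{4.11}$$
*In both cases $\mathcal B_n=O(nr_n\omega(\ell))+o(\sqrt n)$.*

**Proof:** We use the following case of Sakhanenko's (1984) strong approximation theorem. Let $Q_1,\dots,Q_N$ be the partial sums of independent centered variables bounded by $1$. They can be constructed together with a Brownian motion $W^\circ$ so that
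$$E\exp\big(c\max_r|Q_r-W^\circ(\mathrm{Var}\,Q_r)|\big)\le1+N,$$
with $c$ an absolute constant.

*Step 1: coupling.* Put $z=z_{j-1}$. The process maximized in $M_j^-$ is $-Q(s)-D(s)$, where
$$Q(s)=\sum_{z<Z_i\le z+s}\epsilon_i,\qquad D(s)=\sum_{z<Z_i\le z+s}\{\sigma(\beta_0^TX_i+\psi_0(Z_i))-\sigma(\beta_0^TX_i+\psi_0(z))\}.$$
For $s\ge\rho$ we have $D(s)\ge cns^2$. So on $\mathcal N_n$ the maximum is attained in $[0,\bar s]$, where $\bar s=\min(1/k,H\rho)$ and $H$ is a large constant. In the time scale $s=\ell u$, the same is true for $\mathcal M^-(z)$ outside an event of probability $O(n^{-10})$.

Let $G(s)=\sum_{z<Z_i\le z+s}v_i$, $\bar G=G(\bar s)$ and $u(s)=G(s)/\bar G$. Since $n\bar s^3\le K\log n$ and $C$ is Lipschitz,
$$\sup_{s\le\bar s}|G(s)-nC(z)s|\le K\sqrt{n\bar s\log n}.\tag{4.12}$$
Put $D^0(s)=nC(z)\int_0^s\{\psi_0(z+y)-\psi_0(z)\}dy$. Taylor expansion, integration by parts and (4.12) give
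$$D(s)=D^0(s)+O\big(n\bar s^3+\bar s\sqrt{n\bar s\log n}\big)=D^0(s)+O(\log n).$$
The slope of $D^0$ is $O(n\bar s)$, and $|\bar su(s)-s|\le K\sqrt{\bar s\log n/n}$. Hence $D(s)=D^0(\bar su(s))+O(\log n)$. Also $\sqrt{\bar G}=\sqrt{nC(z)\bar s}+O(\sqrt{\log n})$.

By Sakhanenko's theorem there is a standard Brownian motion $W$ on $[0,1]$ such that, outside an event of probability $O(n^{-10})$,
$$\sup_{s\le\bar s}\big|Q(s)-\sqrt{\bar G}\,W(u(s))\big|\le K\log n.\tag{4.13}$$
Outside another such event, $\sup|W|\le K\sqrt{\log n}$, and $\sqrt{\bar G}\,W$ oscillates by at most $K\sqrt{\log n}$ between consecutive values of $u(s)$. Therefore, off these events,
$$M_j^-=\max_{0\le u\le1}\big\{-\sqrt{nC(z)\bar s}\,W(u)-D^0(\bar su)\big\}+O(\log n).$$
By Brownian scaling, this maximum has the law of $\mathcal M^-(z)$ restricted to $\ell u\le\bar s$. The exceptional events contribute negligibly to the first four moments, since $0\le M_j^-\le n$. The argument for $M_j^+$ is symmetric. We obtain
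$$\mathsf EM_j^-=m^-(z_{j-1})+O(\log n),\qquad \mathsf EM_j^+=m^+(z_j)+O(\log n),\qquad\mathsf E(M_j^\pm)^4\le K(n\ell)^2.$$

Now use (2.1) and pair the two terms belonging to each interior grid point. As $h$ is Lipschitz and $m^\pm=O(\sqrt{n\ell})$, this gives (4.10) with remainder $O(\sqrt{n\ell}+k\log n)$.

*Step 2: finer grids.* Let $n^{0.45}<k\le n^{0.6}$, so that $\bar s=\ell=1/k$. Put
$$\pi_n=\frac{n/k^2+\log n}{\sqrt{n/k}},\qquad u_\theta=\frac1{\bar G}\sum_{Z_i\in\mathcal I_j}v_i1\{\hat u_i\le\theta\},\qquad \theta_{j-1}<\theta<\theta_j.$$
The process $Y_\theta$ of Proposition 1 differs from the partial sums of the $\epsilon_i$ by $O(n/k^2)$. So by (4.13), $W(u_\theta)\le\min W+K\pi_n$ off the exceptional events.

For fixed $u$ let $\Xi_u=\min_{[0,u]}W-\min_{[u,1]}W$. Off those events, $u_\theta\le u$ implies $\Xi_u\le K\pi_n$, and $u_\theta>u$ implies $\Xi_u\ge-K\pi_n$. The variable $\Xi_u$ is a difference of independent half-normal variables with scales $\sqrt{1-u}$ and $\sqrt u$, so its density is at most $2$. Thus the distribution function of $u_\theta$ is within $O(\pi_n)$ of that of $\operatorname{argmin}W$. The latter law is symmetric about $1/2$, so $\mathsf Eu_\theta=1/2+O(\pi_n)$.

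With sums taken over the cell,
$$\sum v_i(\hat u_i-\theta_{j-1})=\bar G\int_{\theta_{j-1}}^{\theta_j}(1-u_\theta)\,d\theta,\qquad R_j=\sum\epsilon_i+\sum v_i\{\psi_0(Z_i)-\hat u_i\}+O(n/k^3).$$
Take expectations and then use (4.12):
$$\mathsf ER_j=\sum v_i\{\psi_0(Z_i)-\bar\theta_j\}+O\Big(\frac{n\pi_n}{k^2}\Big)=nC(z_j)\int_{\mathcal I_j}(\psi_0-\bar\theta_j)\,dz+O\Big(\frac{n\pi_n}{k^2}\Big).$$
The total error is $O(n^{3/2}k^{-5/2}+\sqrt{n/k}\,\log n)=o(\sqrt n)$. This proves (4.11).

*Step 3.* By (4.9), $|(d^--d^+)(u)|\le u^2(1+u)\omega(\ell)$. So (4.8) gives $|m^+-m^-|\le Kn\ell^2\omega(\ell)$. Each integral in (4.11) is $O(k^{-2}\omega(1/k))$. The last assertion follows. □

The $R_j$ are conditionally independent and $k\ell\le1$. Thus (4.1) and Lemma 4.2 give, for $k\le n^{0.6}$,
$$S_n(\beta_0)=\mathcal B_n+O_p(\sqrt n),\tag{4.14}$$
uniformly over the $\psi_0$ considered.

### 4.3 Proof of Theorem 3.1

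We show that for each fixed $t$,
$$n^{-1/2}S_n(\beta_t)=\xi_n-At+o_p(1),\qquad\xi_n\to_dN(0,B).\tag{4.15}$$
By passing to subsequences, we may treat $k>n^{0.6}$ and $k\le n^{0.6}$ separately. In the first case (4.15) follows from (4.6), with $A=B=I_0$. In the second, put
$$\xi_n=\xi_{n1}+\xi_{n2},\qquad\xi_{n1}=n^{-1/2}\sum_i\bar X_i\epsilon_i,\qquad\xi_{n2}=n^{-1/2}\sum_jh(z_j)\{R_j(\beta_0)-\mathsf ER_j(\beta_0)\}.$$
Lemma 4.2 and (3.1) give $\mathcal B_n=o(\sqrt n)$. By (4.1), it remains to prove two claims:

**(i)** $(\xi_{n1},\xi_{n2})$ converges in law to independent $N(0,\tilde I_0)$ and $N(0,B-\tilde I_0)$ vectors.

**(ii)** $n^{-1/2}\sum_jh(z_j)\{R_j(\beta_t)-R_j(\beta_0)\}\to_p-(A-\tilde I_0)t$.

Let $s_j^\pm(t)$ be the first maximizer in $M_j^\pm(\beta_t)$, and put
$$\Gamma_j(s)=\sum_{z_{j-1}<Z_i\le z_{j-1}+s}\{\sigma(\beta_t^TX_i+\theta_{j-1})-\sigma(\beta_0^TX_i+\theta_{j-1})\}.$$
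Then $|\Gamma_j(s)|\le K\sqrt n(s+\ell)$, and
$$\Gamma_j(s_j^-(0))\le M_j^-(\beta_t)-M_j^-(\beta_0)\le\Gamma_j(s_j^-(t)).\tag{4.16}$$
Analogous bounds hold for $M_j^+$, with the increment of opposite sign.

*The case $\kappa=0$.* Here $\ell=n^{-1/3}$ eventually, and $k\ell\to0$. The conditional variance of $\xi_{n2}$ is $O(k\ell)$, so (i) follows from Lindeberg's theorem.

Let $x\ge1$ and $s\in[x\ell,2x\ell]$. The process defining $M_j^\pm(\beta_t)$ has mean at most $-cns^2+K\sqrt n\,s\le-cnx^2\ell^2$ and involves at most $Knx\ell$ terms. By Hoeffding's maximal inequality, it is nonnegative somewhere in this range with probability at most $e^{-cx^3}$. Summing over dyadic $x$ gives $\mathsf Es_j^\pm(t)\le K\ell$. By (4.16), the sum in (ii) has expected norm $O(k\ell)\to0$.

*The case $\kappa>0$.* Now $k\to\infty$ and $\ell\asymp1/k$. Take any $j=j_n$ with $z_j\to z$. Change time by $s=u/k$, and divide all sums by $\sqrt{nC(z)/k}$. By the Lindeberg functional central limit theorem, the partial sums of the $\epsilon_i$ in the cell converge to $W$. The drifts, measured from the left and right ends of the cell, converge uniformly to $\lambda(z)u^2$ and $\lambda(z)(1-u)^2$. By (2.1),
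$$R_j(\beta_0)\big/\sqrt{nC(z)/k}\to_d\mathcal R_{\lambda(z)}.$$

Let $T_j=\sum_{Z_i\in\mathcal I_j}\bar X_i\epsilon_i$. The vector $\sqrt{k/n}\,T_j$ has bounded fourth moments. On $\mathcal G_n$, its covariance with the normalized partial sum at any $u$ is $O(kb(\mathcal I_j)/n)\to0$. So in every subsequential joint Gaussian limit it is independent of $W$. With the fourth moment bound of Lemma 4.2, the conditional moments satisfy
$$\frac kn\mathrm{Var}\,R_j(\beta_0)\to C(z)q(\lambda(z)),\qquad\frac kn\mathrm{Cov}(T_j,R_j(\beta_0))\to0.$$
These quantities are uniformly bounded, so we may average over $j$ by bounded convergence. Also $\mathrm{Var}\,\xi_{n1}\to\tilde I_0$. Lyapunov's theorem, applied to the $k$ independent cells, proves (i).

Next, uniformly in $u\in[0,1]$,
$$\frac k{\sqrt n}\,\Gamma_j(u/k)\to C(z)\,t^Th(z)\,u.$$
On the scale $\sqrt{n/k}$ this perturbation is $O(k^{-1/2})$. The argmax theorem therefore shows that both $ks_j^-(0)$ and $ks_j^-(t)$ converge in law to $\tau_-$. Likewise $ks_j^+(0)$ and $ks_j^+(t)$ converge to $1-\tau_+$. Taking expectations in (4.16) and its analogue gives
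$$\frac k{\sqrt n}\,\mathsf E\{R_j(\beta_t)-R_j(\beta_0)\}\to-C(z)\,t^Th(z)\,p(\lambda(z)).$$
The differences are independent and bounded by $K\sqrt n/k$. So the sum in (ii) has variance $O(1/k)$, and its mean converges to the stated limit. This completes the proof of (4.15).

The function $a\mapsto t^TS_n(\beta_{at})$ is nonincreasing. Bounding its integral over $[0,1]$ by Riemann sums and using (4.15), we obtain
$$pl_n(\beta_t)-pl_n(\beta_0)=t^T\xi_n-\tfrac12t^TAt+o_p(1).$$
By concavity this holds uniformly on compact sets, and the maximizer and maximum converge accordingly (Hjort and Pollard (1993)):
$$\sqrt n(\tilde\beta_n-\beta_0)=A^{-1}\xi_n+o_p(1),\qquad\mathrm{lrs}_n=\xi_n^TA^{-1}\xi_n+o_p(1).\tag{4.17}$$
The two limit laws and (a) follow.

For (b), Lemma 3.1 gives $0<B\le A$ and $B\ne A$. This proves the assertion about the $w_a$, and shows that $A^{-1}BA^{-1}\le A^{-1}\le\tilde I_0^{-1}$. Since $q>p^2$,
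$$\begin{pmatrix}B&A\\A&I_0\end{pmatrix}=\begin{pmatrix}\tilde I_0&\tilde I_0\\\tilde I_0&\tilde I_0\end{pmatrix}+\int_0^1\begin{pmatrix}q&p\\p&1\end{pmatrix}\otimes hh^T\,C\,dz\ \ge0.$$
Taking a Schur complement gives $B\ge AI_0^{-1}A$. If $\int hh^TC\,dz>0$, then the integral above and $A-B$ are positive definite, so both bounds are strict. □

### 4.4 Proof of Theorem 3.2

By (4.6), (4.14) and Lemma 4.2, $S_n(\beta_0)=O_p(\sqrt n+nr_n\omega(\ell))$. This is $o_p(n\rho)$ because $r_n\le n^{-1/3}$. So (a) follows from (4.2).

In (b) we have $\sqrt n\,r_n\to\infty$, and we may assume $a_n\ge n^{-1/2}$. Fix $\psi\in\mathcal U_*\cap C^2[0,1]$ and a small $\delta>0$. Choose a unit vector $\mathbf e$ and a nondegenerate compact interval $J_0\subset(0,1)$ such that the function $h$ belonging to $\psi$ satisfies $\mathbf e^Th\ge c$ on a neighborhood of $J_0$. Constants may now depend on $\psi$ and $J_0$.

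Let $\varphi(u)=u^2(1/2-u)^2$ on $[0,1/2]$, and $\varphi=0$ elsewhere. Put
$$\psi_n(z)=\psi(z)+\delta\ell\sum_{z_j\in J_0}\varphi\big((z-z_j)/\ell\big).$$
The bumps lie in distinct cells and vanish on the grid. Moreover $\|\psi_n-\psi\|_{C^1}\le\delta$, and $\psi_n\to\psi$ uniformly. Thus the $\psi_n$ lie in $\mathcal U_*$, admit a common $L$, and have functions $h$ converging uniformly to that of $\psi$. We apply Lemma 4.2 with $\psi_0=\psi_n$.

Suppose $k\le n^{0.45}$. The bumps are nonnegative, so at every interior grid point $z$, (4.9) gives
$$(d^--d^+)(u)\ge\delta\,1\{z\in J_0\}\int_0^u\varphi-K\ell u^3.$$
If neither adjacent cell contains a bump, then $|(d^--d^+)(u)|\le K\ell u^3$. At all other grid points $\mathbf e^Th\ge c$. Hence (4.7), (4.8) and (4.10) yield
$$\mathbf e^T\mathcal B_n\ge nk\ell^2(c\delta-K\ell)-o(\sqrt n).$$
If $k>n^{0.45}$, the same bound follows from (4.11), because
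$$\int_{\mathcal I_j}(\psi_n-\bar\theta_j)\,dz=\delta k^{-2}1\{z_{j-1}\in J_0\}\int\varphi+O(k^{-3}).$$
By (4.14), we conclude that
$$P_{\beta_0,\psi_n}\big(\|S_n(\beta_0)\|\ge c\delta\,nr_n\big)\to1.\tag{4.18}$$

For integers $m\ge1$ define
$$\mathcal O_m=\bigcup_{n\ge m}\Big\{\psi_0\in\mathcal U_*:\ P_{\beta_0,\psi_0}\big(\|S_n(\beta_0)\|>m\,na_n\big)>1-\tfrac1m\Big\},$$
where $S_n$ is computed with the grid values of $\psi_0$. For fixed data, $S_n(\beta_0)$ is continuous in those values, by uniqueness of the maximizer. The law of the data is continuous in $\psi_0$ in total variation. So by Fatou's lemma the probability above is lower semicontinuous in $\psi_0$, and $\mathcal O_m$ is open. It is dense by (4.18), since $a_n=o(r_n)$.

By Baire's theorem, $\bigcap_m\mathcal O_m$ is a dense $G_\delta$ subset of $\mathcal U_*$. For each $\psi_0$ in it, $\|S_n(\beta_0)\|/(na_n)\to_p\infty$ along a subsequence. Now apply (4.3). □

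### 4.5 Proofs of Theorem 3.3 and Corollary 3.1

Define $\psi_n^*(z_j)=\theta_j$, and on $\mathcal I_j$ put
$$\psi_n^*=\max\big\{\theta_{j-1},\ \min(\psi_0-n^{-1/2}t^Th,\ \theta_j)\big\}.$$
Since $h$ is Lipschitz and $\psi_0'\ge1/L$, we have $\psi_n^*\in\Psi_n$ for large $n$. Let $g_n=\sqrt n(\psi_n^*-\psi_0)+t^Th$. On $\mathcal I_j$,
$$g_n=\big(t^Th-\sqrt n(\psi_0-\theta_{j-1})\big)_+-\big(-t^Th-\sqrt n(\theta_j-\psi_0)\big)_+.$$
Thus $|g_n|\le|t^Th|$. Further, $g_n>0$ only where $\psi_n^*=\theta_{j-1}$, and $g_n<0$ only where $\psi_n^*=\theta_j$. Consequently
$$g_n\,(\psi-\psi_n^*)\ge0\qquad\text{for every }\psi\in\Psi_n.\tag{4.19}$$

The log odds under $(\beta_t,\psi_n^*)$ exceed those under $(\beta_0,\psi_0)$ by $n^{-1/2}V_n$, where $V_n=t^T\bar X+g_n(Z)$ is uniformly bounded. We have
$$E[vV_n^2]=t^T\tilde I_0t+\int_0^1g_n^2C\,dz\to\mathcal J:=\mathcal J_\gamma(t).$$
For $\gamma>0$ this is a Riemann sum argument. At $z=z_{j-1}+u/k$, the quantities $\sqrt n(\psi_0(z)-\theta_{j-1})$ and $\sqrt n(\theta_j-\psi_0(z))$ are uniformly within $o(1)$ of $u\psi_0'(z_j)/\gamma$ and $(1-u)\psi_0'(z_j)/\gamma$. For $\gamma=0$ it holds because the support of $g_n$ has measure $O(k/\sqrt n)$.

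A Taylor expansion now shows that, under $(\beta_0,\psi_0)$,
$$l_n(\beta_t,\psi_n^*)-l_n(\beta_0,\psi_0)=n^{-1/2}\sum_iV_n(X_i,Z_i)\epsilon_i-\tfrac12\mathcal J+o_p(1)\to_dN(-\mathcal J/2,\mathcal J).\tag{4.20}$$
The Neyman–Pearson lemma for this pair of laws gives the upper bound.

To attain it, put
$$T_n=n^{-1/2}\sum_iV_n(X_i,Z_i)\{\Delta_i-\sigma(\beta_t^TX_i+\psi_n^*(Z_i))\}.$$
Reject when $T_n<-c_\alpha\sqrt{\mathcal J}$ and $\mathcal N_n$ occurs, with the $\epsilon_i$ in $\mathcal N_n$ still computed from $(\beta_0,\psi_0)$. Under $(\beta_0,\psi_0)$ we have $P(\mathcal N_n)\to1$ and $T_n\to_dN(-\mathcal J,\mathcal J)$. So the power has the stated limit. To bound the size, consider $(\beta_t,\psi)$ with $\psi\in\Psi_n$, and let $\delta_n=n^{-0.3}$.

Suppose first that $\|\psi-\psi_0\|_\infty\le\delta_n$. Then the variance of $T_n$ tends to $\mathcal J$, and by (4.19),
$$ET_n=\sqrt n\int_0^1g_n(\psi-\psi_n^*)C\,dz+O(\sqrt n\,\delta_n^2)\ge-o(1).$$
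By the Berry–Esseen theorem, the rejection probability is at most $\alpha+o(1)$, uniformly in such $\psi$.

Otherwise suppose that $\psi(z)>\psi_0(z)+\delta_n$ for some $z$; the opposite deviation is symmetric. Since $\psi\le\psi_0(1)$, the interval $J=[z,z+\delta_n/(2L)]$ lies in $[0,1]$, and $\psi-\psi_0\ge\delta_n/2$ on it. Then $\sum_{Z_i\in J}\epsilon_i$ has mean at least $cn^{0.4}$, while its standard deviation and $b(J)$ are $O(n^{0.35}\sqrt{\log n})$. By Chebyshev's inequality, $P(\mathcal N_n)\to0$ uniformly in such $\psi$. This proves Theorem 3.3.

For the corollary, $\gamma=0$. So the log-likelihood ratio in (4.20) equals $t^T\xi_{n1}-\frac12t^T\tilde I_0t+o_p(1)$. By claim (i) of Section 4.3, its limiting covariance with $\xi_n$ is $\tilde I_0t$. Le Cam's third lemma and (4.17) show that, under $(\beta_t,\psi_n^*)$,
$$\sqrt n(\tilde\beta_n-\beta_0)\to_dN(A^{-1}\tilde I_0t,\ A^{-1}BA^{-1}).$$
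Subtracting $t$ gives the stated limit. Finally, $p(\lambda)>0$ for finite $\lambda$, so $A\ne\tilde I_0$ when $h\not\equiv0$. □

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86**, 655–683.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47**, 720–757.

Banerjee, M., Mukherjee, D. and Mishra, S. (2009). Semiparametric binary regression models under shape constraints with an application to Indian schooling data. *J. Econometrics* **149**, 101–117. References in the text are to the manuscript *Semiparametric binary regression models under shape constraints*.

Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* **29**, 1699–1731.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Statist.* **14**, 801–834.

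Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Durot, C. (2007). On the $L_p$-error of monotonicity constrained estimators. *Ann. Statist.* **35**, 1080–1104.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, University of Oslo; arXiv:1107.3806.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* **24**, 540–568.

Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *J. Statist. Plann. Inference* **107**, 343–351.

Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood ratio inference. *Ann. Statist.* **25**, 1471–1509.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)* **3**, 4–49. In Russian.

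Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. *Ann. Statist.* **40**, 45–72.
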